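\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title[Dynamic min cut in minor free graphs]{A polylogarithmic time dynamic algorithm for the min cut and min $k$-cut problems in weighted minor free graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a graph $G=(V,E)$ with positive edge weights, a $k$-cut is a partition of $V$ into $k$ nonempty classes. The minimum $k$-cut problem (MIN $k$-CUT) asks for one that minimizes the weight of the edges between classes, and MIN CUT is the case $k=2$. We prove that, for fixed $k$ and $t$, an exact solution can be maintained in polylogarithmic amortized time per edge insertion, edge deletion or weight change, as long as $G$ has no $K_t$ minor. The algorithm is randomized. It is correct with high probability when the updates do not depend on its random bits. It needs no embedding, and no bound on the weights or on the value of the cut. The best earlier update time known to us is about $n^{5/6}$, for $k=2$ in planar graphs with a fixed embedding.
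\end{abstract}

\maketitle

\section{Introduction}

Graphs are undirected and simple, $n$ is the number of vertices, and an arithmetic operation on weights takes unit time.

MIN CUT can be solved in near-linear time \cite{Karger}; see \cite{GH} for recent progress towards linear time. MIN $k$-CUT is polynomial for fixed $k$, with an exponent that grows with $k$ \cite{Thorup08,LV}, and it is linear for fixed $k$ in unweighted planar graphs \cite{KT}. For weighted series parallel graphs, Chaourar \cite{Ch} solved MIN CUT, and a variant of MAX CUT, in linear time. His algorithm uses no flows: it repeatedly eliminates a vertex with two neighbors and keeps the best local choice.

Much less is known when the graph changes. In general graphs, an exact minimum cut can be maintained quickly if the graph is unweighted and its edge connectivity is small \cite{Thorup07,EHLZ}. In weighted planar graphs, \L\k{a}cki and Sankowski \cite{LS} obtained time $O(n^{5/6}\log^{O(1)}n)$ for updates that preserve an embedding. We know of no better exact bound, and of no sublinear bound for weighted graphs excluding an arbitrary fixed minor. Some related exact problems, such as distances in dynamic planar graphs, have polynomial conditional lower bounds \cite{AD}, and recent work on dynamic planar $st$-cuts turns to approximation \cite{FGMPP}. Our main result is that global cuts meet no such barrier.

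\begin{thm}\label{main}
Fix $t\geq4$, $k\geq2$ and $\gamma\geq1$. Let $G$ be a graph on $n\geq k$ vertices, initially edgeless, subject to edge insertions, edge deletions and weight changes. Suppose that the weights are positive and that $G$ never has a $K_t$ minor. There is a randomized algorithm that processes any $u$ updates online in total time $O((n+u)\log^\beta n)$, where $\beta=2^{O(k)}$ does not depend on $t$. After each update it reports the weight of a minimum $k$-cut, and it gives the class of any vertex in such a cut in time $O(\log^\beta n)$. If the updates are independent of the random bits, the answers after any given update are correct with probability at least $1-n^{-\gamma}$.
\end{thm}

As in \cite{Ch}, we eliminate vertices with at most two neighbors, but these are neighbors along a spanning tree, as in tree contraction \cite{MR}. The main new step is that the elimination can be maintained so that each eliminated part interacts with few remaining vertices. Only polylogarithmically many places in such a part can then be useful for cutting the tree. The trees come from sampling and greedy packing, ideas due to Karger \cite{Karger} and Thorup \cite{Thorup07,Thorup08}. Section 2 is modeled on the closure lemma of \cite{Drange}, and the Ramsey argument of section 3 is the semi-ladder argument of \cite{FPST}.

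We need some definitions. A \emph{labeling} is a map $f:V\to\{1,\dots,k\}$. It \emph{cuts} the edges whose ends get different labels, and $w(f)$ is their total weight. A $k$-cut is a surjective labeling. We take $V=\{1,\dots,n\}$ and compare labelings by weight, breaking ties lexicographically. The least $k$-cut is denoted by $f^*$. Given a spanning forest $T$ and a constant $\rho$, we say that $f$ \emph{respects} $T$ if it cuts at most $\rho$ edges of $T$. The ends of these edges are \emph{marked} by $f$.

We use two known facts. For all $t\geq4$ and $\ell$ there are constants $c,c'$ such that every graph $H$ with no $K_t$ minor has the following properties.
\begin{itemize}
\item[(F1)] \cite[Theorem 1.4]{HOQRS} The vertices can be ordered so that $|W(x)|\leq c$ for all $x$. Here $y\in W(x)$ if $y$ is the least vertex of some $x$--$y$ path with at most $\ell$ edges. In particular $H$ has $O(|V(H)|)$ edges.
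\item[(F2)] \cite{Drange} Let $\emptyset\neq X\subseteq V(H)$. The \emph{projection} of $y\notin X$ is the set of vertices of $X$ reached from $y$ by paths with at most $\ell$ edges and no inner vertex in $X$. There are at most $c'|X|$ different projections.
\end{itemize}

In section 2 we study the elimination, and in section 3 we find the useful places. Section 4 maintains the elimination under updates. Section 5 maintains $f^*$ when it respects a given tree. Section 6 supplies the trees and proves Theorem \ref{main}, and section 7 concludes.

\section{Elimination along a forest preserves sparsity}

In sections 2--5, the numbers $t,k,\rho$ are fixed, $s=2\rho$ and $R=s+1$. The graph $G$ has no $K_t$ minor, its weights are nonnegative, and $T$ is a spanning forest. The constant $c$ is that of (F1) for $\ell=R+2$.

The \emph{length} of a path is its number of edges outside $T$. For $Z\subseteq V$, let $d_Z(u,v)$ be the least length of a $u$--$v$ path with no inner vertex in $Z$, and put
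\[
N^j_Z(v)=\{z\in Z\setminus\{v\}: d_Z(v,z)\leq j\}.
\]
The \emph{cells} of $Z$ are the components of $T-Z$. All vertices of a cell $Y$ have the same set $N^j_Z$, written $N^j_Z(Y)$. Two cells \emph{touch} if they are equal or joined by an edge. Let $H_Z$ be the minor of $G$ obtained by contracting every cell.

For an integer parameter $\Lambda\geq1$ define
\[
a_0=2,\quad b_{-1}=1,\quad b_j=a_0\cdots a_j,\quad a_j=20cR^2\Lambda b_{j-1}^2\ \ (1\leq j\leq R),
\]
and $\Delta=5cb_{R-1}+1$. A \emph{ranking} is a map $r:V\to\{0,\dots,L\}$. Write $Z_i=\{v:r(v)\geq i\}$ and $N^j(v)=N^j_{Z_{r(v)}}(v)$. The ranking is \emph{admissible below $i$} if every $v$ with $r(v)<i$ satisfies:
\begin{itemize}
\item[(R1)] all vertices of $N^0(v)$ have rank greater than $r(v)$;
\item[(R2)] $|N^j(v)|\leq a_j$ for $0\leq j\leq R$.
\end{itemize}

For such a vertex, the \emph{cluster} $Y(v)$ is the cell of $Z_{r(v)+1}$ containing $v$, and $v$ is its \emph{head}. By (R1), $v$ is the only vertex of rank $r(v)$ in $Y(v)$, and the neighbors of $Y(v)$ in $T$ are the at most two vertices of $N^0(v)$. Any two clusters are disjoint or nested. Every cell of $Z_i$ is the cluster of its vertex of largest rank.

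\begin{lem}\label{sparse}
Let $r$ be admissible below $i$, let $X\subseteq Z=Z_i$ and $0\leq j\leq R$.
\begin{itemize}
\item[(a)] $|N^j_Z(v)|\leq b_j$ for every $v\notin Z$.
\item[(b)] At most $5cb_{j-1}|X|$ ordered pairs of distinct vertices of $X$ have $d_Z\leq j$.
\item[(c)] At least $|Z|/4$ vertices $z\in Z$ are \emph{removable}, meaning that $|N^h_Z(z)|\leq a_h$ for $0\leq h\leq R$.
\item[(d)] There are $|X|$ subsets of $X$, of size at most $\Delta$, such that every nonempty subset of $X$ with pairwise distances $d_Z\leq R$ lies in one of them.
\end{itemize}
\end{lem}

\begin{proof}
(a) We may assume that $v$ is the head of its cell. Take a path witnessing $z\in N^j_Z(v)$, and let $y$ be its first vertex after $v$ in $Z_{r(v)}$. Then $y\in N^j(v)$. If $y\neq z$, then $y$ lies in another cell, so the path has already used an edge outside $T$ and $z\in N^{j-1}_Z(y)$. Induction gives the bound $a_jb_{j-1}=b_j$.

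(b) Order $H_Z$ by (F1). A path witnessing $d_Z(z,z')\leq j$ becomes a walk of $H_Z$ with at most $j+2$ edges. Its least vertex $Y$ belongs to $W(z)\cap W(z')$.

\textbf{Case 1:} $Y\in\{z,z'\}$. There are at most $2c|X|$ such pairs.

\textbf{Case 2:} $Y$ is a cell and $z\in N^0_Z(Y)$. Choosing $z'$, then $Y$, then $z$, we get at most $2c|X|$ pairs.

\textbf{Case 3:} $Y$ is a cell and $z\notin N^0_Z(Y)$. Then $z'\in N_Z^{j-1}(Y)$. Choosing $z$, then $Y$, then $z'$, we get at most $cb_{j-1}|X|$ pairs.

(c) Each cell has at most two neighbors in $T$, so the pairs with $d_Z=0$ form a forest on $Z$. At least half of its vertices have degree at most $2$. By (b), each of the other $R$ conditions fails for at most $|Z|/(4R)$ vertices.

(d) Join two vertices of $X$ when $d_Z\leq R$. By (b), we can repeatedly delete a vertex with fewer than $\Delta$ remaining neighbors. Take its closed neighborhood at the time of deletion.
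\end{proof}

\section{Optimal labelings mark few vertices}

Let $B\subseteq V$ meet every component of $T$. A labeling is \emph{$B$-optimal} if it is least among the labelings with the same restriction to $B$ and the same image. There are exponentially many such labelings, but we show that those respecting $T$ mark only $O(|B|)$ vertices altogether.

Suppose that $Z\supseteq B$ is given. Choose $p(Y)\in N^0_Z(Y)$ for each cell $Y$. The \emph{default extension} of a labeling of $Z$ gives all of $Y$ the label of $p(Y)$. A cell labeled in any other way is \emph{active}.

A \emph{move} is a triple $(S,\tau,g)$. Here $S$ is a nonempty set of at most $\rho$ cells, connected under touching, $\tau$ is a labeling of $\sigma(S)=\bigcup_{Y\in S}N^1_Z(Y)$, and $g$ is a labeling of the vertices in the cells of $S$. We require that all these cells be active and that at most $\rho$ edges of $T$ incident with them be cut. The \emph{kind} of the move is $(\sigma(S),\tau,\operatorname{im} g)$.

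The order on labelings is the lexicographic order of the costs $\bigl(w(f),\sum_v f(v)k^{-v}\bigr)$. The \emph{price} of a move is the change of cost when $g$ is written over the default extension of a labeling of $Z$ that agrees with $\tau$. It depends only on the move, because $\tau$ determines the default labels of $S$ and of all its neighbors. Different moves of one kind have different prices. The prices of moves that do not touch add up.

\medskip\noindent\textbf{SELECT Algorithm:}
\newline Input: $G$, $T$ and $B$ as above.
\newline Output: A set of vertices.
\newline 1) Put $\Lambda=1$ and $Z=V$. While $|Z|>4|B|$, delete from $Z$ one removable vertex outside $B$.
\newline 2) List all moves. Keep a move if some set of at most $\rho$ cells does not touch it, but touches every cheaper move of the same kind.
\newline 3) Return $Z$, the vertices marked by the kept moves, and, in each cell with two neighbors in $T$, the vertices adjacent in $T$ to those neighbors.

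\begin{lem}\label{select}
SELECT runs in time $O(|V|^{O(\rho)})$ and returns $O(|B|)$ vertices. They include every vertex marked by a $B$-optimal labeling that respects $T$.
\end{lem}

\begin{proof}
Give consecutive ranks to the deleted vertices. This ranking is admissible, so step 1 is possible by Lemma \ref{sparse}(c). The vertices of $\sigma(S)$ have pairwise distances at most $\rho+1$. As $\Delta$ is now a constant, Lemma \ref{sparse}(d) shows that $|\sigma(S)|=O(1)$ and that there are $O(|B|)$ kinds. There are $O(|V|^{O(\rho)})$ moves, so exhaustive search gives the running time.

Let $f$ be $B$-optimal and respect $T$. Each active cell is incident with a cut edge of $T$, so there are at most $\rho$ active cells. Their components under touching define moves. Each of these moves is kept, with the other active cells as witnesses. Otherwise we could replace it by a cheaper move of the same kind, and obtain a smaller labeling with the same values on $Z$ and the same image. A marked vertex in an inactive cell $Y$ is adjacent in $T$ to a vertex of $Z$ other than $p(Y)$. So step 3 returns all the marked vertices.

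Fewer than $|Z|$ cells have two neighbors in $T$. It remains to show that $O(1)$ moves of each kind are kept. Let their cell sets be $S_1,\dots,S_m$, in order of increasing price, with witnesses $A_1,\dots,A_m$. Then $A_i$ touches $S_j$ for $j<i$, but does not touch $S_i$. Color each pair $j<i$ by the positions, within $S_j$ and $A_i$, of two touching cells. There are $\rho^2$ colors.

If $m$ is large enough, Ramsey's theorem gives cells $x_i,y_i$, $1\leq i\leq3t$, such that $x_j$ touches $y_i$ for $j<i$ and $x_i$ does not touch $y_i$. This forces the $x_i$ to be distinct, and likewise the $y_i$. So $x_1,\dots,x_t$ and some $t$ of $y_{t+1},\dots,y_{3t}$ span a $K_{t,t}$ in $H_Z$. This gives a $K_t$ minor, a contradiction.
\end{proof}

\section{Admissible rankings can be maintained}

In sections 4 and 5, $T$ is a spanning tree. An \emph{update} changes $G$, $w$ and $T$ only on edges with both ends in a given nonempty set $Q$ of at most four vertices. Put
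\[
n_i=64(16/15)^{L-i},\qquad \Lambda=1024L^2,
\]
where $L\geq1$ is least with $n_0\geq n$. The notation $\tO$ hides a constant and a factor $(\log n)^{2^{O(\rho)}}$. Thus $L,a_j,b_j,\Delta$ are $\tO(1)$. Dictionaries are balanced search trees. We maintain a ranking admissible below $L$, with $Z_L\neq\emptyset$ and $|Z_i|\leq n_i$, together with two graphs on each $Z_i$.

The graph $J_i$ records all pairs with $d_{Z_i}\leq R$, and their distances. For $z,z'\in Z_{i+1}$,
\begin{equation}\label{dist}
d_{Z_{i+1}}(z,z')=\min\Bigl\{d_{Z_i}(z,z'),\ \min_{r(y)=i}\bigl(d_{Z_{i+1}}(y,z)+d_{Z_{i+1}}(y,z')\bigr)\Bigr\}.
\end{equation}
We store every term of value at most $R$ with its pair. The terms of $y$ are found in time $\tO(1)$ by a \emph{local search} in $J_i$ through vertices of rank $i$. Indeed these vertices have degree at most $a_R$, and by (R1) the edges between them have positive length.

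The graph $G_i$ is a contraction of $G$. For $r(v)<L$ let $p(v)$ be the vertex of $N^0(v)$ with the least number. The \emph{representative} of $v$ at level $i$ is the first vertex of $Z_i$ in the sequence $v,p(v),p(p(v)),\dots$. If $v$ lies in a cell of $Z_i$, this sequence stays in the cell until it reaches a neighbor of the cell in $T$. The vertices represented by $z$ form the \emph{territory} of $z$.

Territories are subtrees of $T$. This follows by induction, since for $r(v)=i$ the path of $T$ from $v$ to $p(v)$ lies in their two territories at level $i$. Contracting the territories and adding parallel weights gives $G_i$, with a spanning tree inherited from $T$. So $G_{i+1}$ arises from $G_i$ by identifying each $v$ of rank $i$ with $p(v)$. We also store the least vertex of each territory, using a heap over the territories merged into it.

A set $A\subseteq V\setminus Z_i$ is \emph{closed} at level $i$ if it contains every $v$ of rank below $i$ whose cluster meets $A$. The next cluster above $Y(v)$, if there is one, is that of the vertex of least rank in $N^0(v)$. Hence any set $C\subseteq V\setminus Z_i$ has a closure of size at most $L|C|$, which can be found in time $\tO(|C|)$.

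\begin{lem}\label{expose}
If a set $A$ closed at level $i$ is given rank $L$, then $G_0,\dots,G_i$ can be updated in time $\tO(|A|)$.
\end{lem}

\begin{proof}
The other vertices of rank below $i$ keep their clusters, their sets $N^0$ and their pointers $p$, so territories are still subtrees. At level $j$, only vertices in old cells meeting $A$ change their representative. So every change in $G_j$ is confined to $A$ and the old sets $N^1_{Z_j}(x)$, $x\in A\setminus Z_j$. These are $\tO(|A|)$ vertices, and they span $\tO(|A|)$ edges because $G_j$ is a minor of $G$. To update $G_{j+1}$, we process these changes and the edges at the vertices of $A$ of old rank $j$. Each such vertex had degree at most $a_1$ in $G_j$.
\end{proof}

To \emph{expose} $A$ at level $i$ means to do this temporarily, read what we need from $G_i$, and undo the changes.

To \emph{rebuild} level $i$, take the removable vertices of $Z_i\setminus Q$ and choose at least half of them that are independent in the forest $d_{Z_i}=0$. They get rank $i$, and the rest of $Z_i$ becomes $Z_{i+1}$. By Lemma \ref{sparse}(c),
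\begin{equation}\label{slack}
|Z_{i+1}|\leq\tfrac78n_i+2\leq n_{i+1}-n_i/32.
\end{equation}
Rebuilding levels $i,\dots,L-1$, with their graphs, takes time $\tO(n_i)$. Initially we build all levels with $Q=\{1\}$.

\medskip\noindent\textbf{PROMOTE Algorithm:}
\newline Input: The current ranking and the set $Q$.
\newline Output: An admissible ranking with $Q\subseteq Z_L$ and $|Z_i|\leq n_i$ for all $i$.
\newline 1) For $i=0,\dots,L-1$ do steps 2 and 3.
\newline 2) \emph{Promote} to rank $L$ every vertex $v$ of rank $i$ such that: (a) $v\in Q$; or (b) $N^0(v)$ contains a vertex promoted in this call at a smaller $i$; or (c) neither holds and $v$ violates (R2).
\newline 3) If $|Z_{i+1}|>n_{i+1}$, rebuild levels $i,\dots,L-1$ and stop.

\medskip
Rule (b) applies exactly when the old cluster of $v$ contains a vertex already promoted. So the other clusters are unchanged and (R1) is preserved. After PROMOTE we carry out the update itself. As $Q\subseteq Z_L$, this changes only $O(1)$ edges of each $J_i$ and $G_i$.

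Let $D$ be the set promoted in one call, and $D_i$ its vertices of old rank below $i$. Let $Z_i^\circ$ denote the old $Z_i$, and put
\[
X_i=D_{i+1}\cup\bigcup_{x\in D_{i+1}}N^R_{Z_i^\circ}(x).
\]
By (R2) and Lemma \ref{sparse}(a), $|X_i|=\tO(|D|)$.

\begin{lem}\label{call}
Apart from rebuilding, a call takes time $\tO(1+|D|)$.
\end{lem}

\begin{proof}
Each $D_i$ is closed at level $i$, so Lemma \ref{expose} handles the graphs $G_i$. Every edge of $J_i$ that changes, or that meets $D_{i+1}$, has both ends in $X_i$. By Lemma \ref{sparse}(b), applied before and after the call, there are $\tO(|D|)$ such edges. Only neighbors of $D_i$ in $J_i$ need to be tested for rules (b) and (c). The terms of a vertex $y$ in \eqref{dist} change only if $y$ is promoted or its local search now reaches $D_{i+1}$. There are $\tO(|D|)$ such vertices, and we find them by local searches from the neighbors of $D_{i+1}$.
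\end{proof}

\begin{lem}\label{amort}
During $u$ updates there are $P=O(n+Lu)$ promotions, and the sum of $n_i$ over all rebuildings of all levels $i$ is $O(n+LP)$.
\end{lem}

\begin{proof}
An \emph{epoch} of level $i$ lasts from one rebuilding of that level to the next. We claim that rule (c) is used at level $i$ at most $n_i/\Lambda$ times in an epoch.

During the epoch $Z_i$ only grows. The ends of an updated edge keep rank above $i$ until the epoch ends, so the edges at a vertex whose rank is still at most $i$ have not changed. We may therefore argue in the graph and tree as they were at the start of the epoch.

Suppose that $v$ is promoted by rule (c) because $|N^j_Z(v)|>a_j$, where $Z$ is the current $Z_i$. Then $j\geq1$. Take a maximal family of paths of length at most $j$ from $v$ to distinct vertices of $Z\setminus\{v\}$, with no inner vertex in $Z$, such that no cell outside $Y(v)$ meets two of them. Each path meets at most $j$ cells outside $Y(v)$. By maximality, every vertex of $N^j_Z(v)$ is the end of one of the paths or lies in $N^{j-1}_Z(Y)$ for one of these cells $Y$. So the family has at least $a_j/(2Rb_{j-1})$ paths.

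Let $Z'$ be $Z_i$ at the last use of rule (c) at level $i$ in the epoch. At that moment the ranking is admissible below $i$ and $|Z'|\leq n_i$. On each path take the last vertex $z$ in $Z'\cap Y(v)$ and the next vertex $z'$ in $Z'$. Then $d_{Z'}(z,z')\leq j$. For one $v$ the vertices $z'$ are distinct, as the paths are disjoint outside $Y(v)$. For different $v$ the vertices $z$ are distinct, as their clusters are disjoint. By Lemma \ref{sparse}(b), the number of vertices $v$ with a given $j$ is at most
\[
\frac{5cb_{j-1}n_i\cdot 2Rb_{j-1}}{a_j}\leq\frac{n_i}{R\Lambda}.
\]
This proves the claim.

By \eqref{slack}, step 3 is triggered at level $i$ at most $32P/n_i$ times. So level $i$ has at most $1+\sum_{j\leq i}32P/n_j\leq1+512P/n_i$ epochs. The cluster of each promoted vertex contains a vertex promoted in the same call by rule (a) or (c), and a vertex lies in at most $L$ clusters. Hence
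\[
P\leq L\Bigl(4u+\sum_{i<L}\frac{n_i+512P}{\Lambda}\Bigr)\leq4Lu+O(n)+P/2.
\]
Both assertions follow.
\end{proof}

\section{MIN $k$-CUT can be maintained when it respects a tree}

In the correctness statements of this section we assume that $f^*$ respects $T$, and ``marked'' refers to $f^*$. The time bounds do not need this assumption. A \emph{patch} at level $i$ is a component of the set of marked vertices outside $Z_i$, where two vertices are joined if their cells touch. A patch has at most $s$ vertices. We will keep every patch inside a short list.

\subsection*{Shortening a list}
The difficulty in applying SELECT is that other patches, which we do not know, may touch the vertices of the list. We exclude them by hashing modulo primes, as in \cite{FKS}.

For a cell $Y$ of $Z_i$ with head $y$, let $U(Y)$ be the set of other cells that touch $Y$ and whose heads have rank at least $r(y)$. These are exactly the cells meeting $N^1(y)\setminus Z_i$: on a path of length $1$ through the two cells from $y$ to such a head, take the first vertex after $y$ in $Z_{r(y)}$. So $|U(Y)|\leq a_1$, and $U(Y)$ can be found in time $\tO(1)$. The \emph{residue} of a cell is that of its head. Put $m=s(a_1+1)$.

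\medskip\noindent\textbf{PRUNE Algorithm:}
\newline Input: A level $i$, a set $\sigma\subseteq Z_i$ with $|\sigma|\leq\Delta$, and a set $C\subseteq V\setminus Z_i$ with $N^1_{Z_i}(v)\subseteq\sigma$ for all $v\in C$.
\newline Output: A subset of $C$.
\newline 1) For each of the first $m^2\lceil\log_2n\rceil+1$ primes $q$, and all sets $I,I'$ of at most $s$ residues modulo $q$, do steps 2--4.
\newline 2) Let $C'$ be the set of $v\in C$ whose cell $Y$ has its residue in $I$, while no cell of $U(Y)$ has its residue in $I'$.
\newline 3) Expose the closure $A$ of $C'$ at level $i$. Let $G'$ be the graph on $A\cup\sigma$ formed by the edges of $G_i$ meeting $A$, with its inherited forest. Put $\sigma$ first, and order $A$ by the least vertices of the territories.
\newline 4) Run SELECT on $G'$ with $B=\sigma$.
\newline 5) Return all vertices of $C$ selected at least once.

\begin{lem}\label{prune}
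PRUNE returns $\tO(1)$ vertices, a bound independent of $|C|$, and runs in time $\tO(1+|C|^{O(\rho)})$. Its output contains every patch of level $i$ contained in $C$.
\end{lem}

\begin{proof}
All neighbors of $A$ in the exposed $G_i$ lie in $A\cup\sigma$, and each component of the inherited forest meets $\sigma$. There are $\tO(1)$ triples $(q,I,I')$, so the bounds follow from Lemmas \ref{select} and \ref{expose}.

Let $\pi\subseteq C$ be a patch. Let $\mathcal S$ be the set of its cells, and $\mathcal A$ the set of other cells with a marked vertex. These two sets do not touch. Together with their sets $U$, they comprise at most $m$ cells. The product of the differences of their heads is at most $n^{m^2}$, so one of our primes gives them distinct residues.

Let $I$ and $I'$ be the residues of $\mathcal S$ and $\mathcal A$. Then $\pi\subseteq C'$. A cell $Y$ meeting $C'$ is not in $\mathcal A$, is not in $U(Y')$ for any $Y'\in\mathcal A$, and has $U(Y)\cap\mathcal A=\emptyset$. So it does not touch $\mathcal A$.

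Consider a vertex $v$ in a cell that touches a cell meeting $C'$. All marked vertices in the cell of $v$ belong to $\pi\subseteq A$. After the exposure, the path of $T$ from $v$ to its representative lies in that cell and avoids $A$, except possibly for its last vertex. So no edge of the path is cut, and $v$ has the label of its representative.

Thus $f^*$ induces a labeling of $G'$ that respects the forest and marks all of $\pi$. This labeling is $\sigma$-optimal. Indeed, a smaller labeling with the same values on $\sigma$ and the same image could be copied onto the territories of $A$. That would preserve surjectivity, change the weight by the same amount as in $G'$, and break a tie in the same way, contradicting the choice of $f^*$. By Lemma \ref{select}, all of $\pi$ is selected.
\end{proof}

Note that the output depends only on $\sigma$, on $C$, and on the cells that touch a cell meeting $C$, with their ranks and incident edges.

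\subsection*{The lists}
The \emph{profile} of $v\notin Z_i$ at level $i$ is the function $\varphi(z)=d_{Z_i}(v,z)$ on $Z_i$, with values above $1$ replaced by $\infty$. We identify it with its finite part. For $v$ of rank $i$, the profile at level $i$ is $0$ at $v$ and $\infty$ elsewhere. In both cases the profile at level $i+1$ is the \emph{lift}
\[
\varphi^+(z)=\min\Bigl\{\varphi(z),\ \min_{r(y)=i}\bigl(\varphi(y)+d_{Z_{i+1}}(y,z)\bigr)\Bigr\},
\]
truncated in the same way. Two profiles $\varphi,\varphi'$ of level $i$ are \emph{linked} if $\varphi(y)+d_{Z_{i+1}}(y,y')+\varphi'(y')\leq1$ for some $y,y'$ of rank $i$, possibly equal. Equivalently, vertices with these profiles are joined in $G-Z_{i+1}$ by a walk of length at most $1$ that contains a vertex of rank $i$.

We define by induction a set $\Theta_i$ of \emph{types}, which are tuples of at most $s$ profiles, and a list $C_i(\theta)$ for each type. The \emph{support} $\sigma(\theta)$ is the set where some profile of $\theta$ is finite. Start with $\Theta_0=\emptyset$.

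The \emph{items} of level $i$ are the types of $\Theta_i$ and, for each $v$ of rank $i$, the one-term tuple of its profile, with list $\{v\}$. Two items are linked if they contain linked profiles. A \emph{combination} is a nonempty sequence of items, repetitions allowed, that has at most $s$ profiles in total and is connected under linking. A single item is a combination. The type of a combination is the tuple of the lifts of its profiles, and its list is the union of the lists of its items.

Let $\Theta_{i+1}$ be the set of types of combinations. For each $\theta\in\Theta_{i+1}$, place the combinations of type $\theta$ at the leaves of an AVL tree. Each node stores the result of PRUNE, at level $i+1$ with $\sigma=\sigma(\theta)$, on the union of the sets stored at its children. A leaf uses the list of its combination. The set at the root is $C_{i+1}(\theta)$. By induction the profile of each vertex involved occurs in $\theta$, so the inputs are legal. They have size $\tO(1)$, so inserting, deleting or changing a leaf takes time $\tO(1)$.

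For the analysis, say that $(v)$ \emph{realizes} the item of $v$, and that a concatenation of realizations of the items of a combination realizes the type of that combination. Every type has a realization. By induction, a realization of $\theta\in\Theta_i$ has the profiles $\theta$, and its cells are connected under touching. Hence
\begin{equation}\label{local}
\sigma(\theta)\subseteq N^s_{Z_i}(v)\quad\text{for every vertex $v$ of a realization of $\theta$,}
\end{equation}
and any two vertices of $\sigma(\theta)$ are at distance at most $R$. In particular $|\sigma(\theta)|\leq\Delta$.

\begin{lem}\label{correct}
Every patch of level $i$, suitably ordered, realizes a type $\theta\in\Theta_i$ and is contained in $C_i(\theta)$.
\end{lem}

\begin{proof}
A patch $\pi$ of level $i+1$ is a disjoint union of patches of level $i$ and vertices of rank $i$. A path of length at most $1$ in $G-Z_{i+1}$ between two of these constituents contains a vertex of rank $i$, so their items are linked. By induction, the items form a combination whose list contains $\pi$. By Lemma \ref{prune}, $\pi$ survives up to the root.
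\end{proof}

\begin{lem}\label{count}
For $X\subseteq Z_i$, at most $\tO(|X|)$ types of $\Theta_i$ have their support in $X$. Each item belongs to $\tO(1)$ combinations, which can be listed in time $\tO(1)$.
\end{lem}

\begin{proof}
By Lemma \ref{sparse}(d), it suffices for the first claim to count the profiles supported in a set $X'$ of size at most $\Delta$. In $H_{Z_i}$ delete $Z_i\setminus X'$, and subdivide twice each edge that does not come from $T$. For a cell $Y$, the sets $N^0_{Z_i}(Y)\cap X'$ and $N^1_{Z_i}(Y)\cap X'$ are its projections for $\ell=1$ and $\ell=4$. By (F2) there are $O(\Delta^2)$ profiles, and so $O(\Delta^{2s})$ types.

If the support of a type contains a vertex $y$ of rank $i$, then it lies in $\{y\}\cup N^R(y)$. So $y$ occurs in $\tO(1)$ items. We index the items by the vertices of their supports. Local searches then find the $\tO(1)$ items linked to a given one, and compute their lifts. A combination has at most $s$ items.
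\end{proof}

In particular, after a rebuilding from level $i$, all lists above level $i$ can be computed in time $\tO(n_i)$. The next lemma shows that in other cases the changes do not multiply from one level to the next.

\begin{lem}\label{lists}
After a call of PROMOTE, the lists that are not rebuilt can be updated in time $\tO(1+|D|)$.
\end{lem}

\begin{proof}
Call $v\notin Z_i^\circ$ \emph{disturbed} at level $i$ if $d_{Z_i^\circ}(v,x)\leq1$ for some $x\in D_i$. It is then disturbed at level $i+1$ too. Call a type of level $i$ \emph{dirty} if it has an old or a new realization containing a vertex disturbed at level $i$. By \eqref{local}, the support of a dirty type lies in $X_i$. By Lemma \ref{count}, there are $\tO(|D|)$ dirty types at each level.

We proceed by increasing $i$. We generate again the combinations that contain
\begin{itemize}
\item[(i)] an item that has appeared, disappeared or changed its list, or
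\item[(ii)] an old item whose support contains a vertex of old rank $i$ disturbed at level $i+1$.
\end{itemize}
All other combinations keep their lifts, links and lists. We modify the AVL trees only at the leaves that really change. The vertices in (ii) are among the $\tO(|D|)$ vertices found in Lemma \ref{call}, and each occurs in $\tO(1)$ old items. So it suffices to prove that a type which is not dirty neither appears, disappears nor changes its list.

First, a tuple of vertices undisturbed at level $i+1$ is an old realization of a type of that level if and only if it is a new one, through the same combination. This follows by induction on $i$. The walks of length at most $1$ from these vertices that avoid $Z_{i+1}^\circ$ also avoid $D_{i+1}$, so their ranks, profiles and links are unchanged.

Now let $\theta$ be a type of level $i+1$ that is not dirty. By the previous paragraph, it has the same combinations before and after the call. Every old or new realization of an item in one of them extends to a realization of $\theta$. So these items are not dirty, and by induction their lists are unchanged. Hence the AVL tree of $\theta$ is not modified.

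Finally, we check that a stored output of PRUNE that we did not recompute is still the correct output. By the note after Lemma \ref{prune}, this holds unless its input contains a disturbed vertex $v$. Such a vertex has been promoted, or its profile is now finite at a promoted vertex. In either case $v$ no longer occurs at any leaf of the old type. So a leaf below that node has changed, and the node was recomputed.
\end{proof}

The update itself concerns only edges inside $Z_L$, so it changes no profile and no list.

\begin{thm}\label{tree}
Let $G$ be a graph with nonnegative weights and no $K_t$ minor, with a spanning tree $T$, subject to updates as in section 4 that preserve these properties. A deterministic algorithm processes $u$ updates in time $\tO(n+u)$. After each update it returns a $k$-cut and its weight, or nothing, and it returns $f^*$ whenever $f^*$ respects $T$. The label of a vertex can be read in time $\tO(1)$.
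\end{thm}

\begin{proof}
Lemmas \ref{call}, \ref{amort} and \ref{lists} bound the time to maintain the lists. By Lemma \ref{count}, the lists of level $L$ have $\tO(1)$ vertices in total. Expose their closure at level $L$. The resulting graph $G_L$ has $\tO(1)$ vertices. Enumerate its labelings that respect its tree, and return the least surjective one, ordering the territories by their least vertices.

If $f^*$ respects $T$, then by Lemma \ref{correct} every marked vertex is exposed or lies in $Z_L$. So $f^*$ is constant on territories, and it is found. To read the label of $v$, follow the pointers $p$ up to the first vertex that was exposed or lies in $Z_L$.
\end{proof}

\section{MIN $k$-CUT can be maintained in minor free graphs}

We return to the setting of Theorem \ref{main}. Let $b=\lceil\log_2n\rceil+1$. Let $h=\Theta(\gamma\log n)$ be a multiple of $6$, with a large enough constant, and let $M=hb/6$. A weight change is treated as a deletion followed by an insertion.

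When an edge $e$ is inserted, draw $\xi_e$ uniformly from $\{0,1/n^2,\dots,1-1/n^2\}$. Give $e$ copies with the keys $(j-\xi_e)/w(e)$, $j=1,2,\dots$, breaking ties in a fixed way. Define forests $F_1,\dots,F_M$ in turn. The forest $F_j$ is obtained by Kruskal's algorithm from the copies not used by earlier forests, stopping if it reaches $n-k+1$ edges. Only the first $M$ copies of an edge can be used.

\begin{lem}\label{pack}
Suppose that $G$ has fewer than $k$ components, and let $\lambda$ be the weight of a minimum $k$-cut. Fix a set $\Omega$ of edges of weight $\lambda$. With probability at least $1-n^{-\gamma}$, some $F_j$ contains at most $72k$ edges of $\Omega$.
\end{lem}

\begin{proof}
For a partition $\mathcal R$ of $V$ into at least $k$ parts, let $w(\mathcal R)$ be the weight of the crossing edges and $x(\mathcal R)=2kw(\mathcal R)/\lambda$. Separating the $k-1$ parts with the lightest boundaries gives a $k$-cut, so $x(\mathcal R)\geq|\mathcal R|$.

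For an integer $m\geq k$, at most $n^{2m}$ such partitions have $x(\mathcal R)\leq m$. This is clear for $m\geq n$. Otherwise, as in \cite{KS}, contract random edges, chosen proportionally to weight, until $m$ vertices remain. A given partition survives with probability at least $\prod_{p=m+1}^n(1-m/p)=\binom nm^{-1}$, and at most $m^m$ partitions survive.

Put $\tau=6kh/\lambda$, and call $((a-1)\tau,a\tau]$ the $a$-th \emph{window}, for $1\leq a\leq b$. The number of copies of $e$ with key in a given window takes one of two consecutive values, and its mean is within $n^{-2}$ of $\tau w(e)$. These numbers are independent for different edges. So the number of copies in the window that cross $\mathcal R$ has mean at least $2hx(\mathcal R)$. By the Chernoff bound, it is below $hx(\mathcal R)$ with probability at most $e^{-hx(\mathcal R)/4}$. Likewise, the number of copies of edges of $\Omega$ with key at most $b\tau$ has mean at most $6khb+1$. By a union bound, with probability at least $1-n^{-\gamma}$ both of the following hold:
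\begin{itemize}
\item every partition $\mathcal R$ with at least $k$ parts is crossed by at least $h|\mathcal R|$ copies in each window;
\item $\Omega$ has at most $12khb$ copies with key at most $b\tau$.
\end{itemize}

Let $q_j(a)$ be the number of edges of $F_j$ with key above $a\tau$. If $q_j(a)>0$, then the copies with key at most $a\tau$ that are available to $F_j$ have exactly $k-1+q_j(a)$ components. Every copy of the $a$-th window that crosses this partition was used by an earlier forest. Therefore
\[
h\,q_j(a)\leq\sum_{i<j}q_i(a-1).
\]
As $q_j(0)\leq n$, induction gives $q_j(a)\leq n\binom{j-1}{a}h^{-a}$. In particular $q_j(b)\leq n(e/6)^b<1$. So all $M$ forests use only keys up to $b\tau$. They use different copies, so one of them has at most $12khb/M=72k$ edges of $\Omega$.
\end{proof}

Let $G^+$ be $G$ with a new vertex $v_0$, joined to all vertices by edges of weight $0$. It has no $K_{t+1}$ minor. A $k$-cut of $G$ gives a $(k+1)$-cut of $G^+$ of the same weight. Conversely, in a $(k+1)$-cut of $G^+$ we can merge the class of $v_0$ with another class, and get a $k$-cut of $G$ of no greater weight. Let $T_j$ be the spanning tree of $G^+$ obtained by joining $v_0$ to the least vertex of each component of $F_j$.

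\medskip\noindent\textbf{DYNMINCUT Algorithm:}
\newline Input: An update of $G$.
\newline Output: A $k$-cut of $G$ and a value, both optimal with high probability.
\newline 1) Update the forests $F_j$ and the trees $T_j$.
\newline 2) For each $j$, update the structure of Theorem \ref{tree} for $(G^+,T_j)$, with $k+1$ labels and $\rho=73k$.
\newline 3) If $|F_1|<n-k+1$, separate $k-1$ components of $F_1$ from the rest, and report $0$.
\newline 4) Otherwise take the lightest cut returned in step 2, report its weight, and merge the class of $v_0$ with another class.

\begin{proof}[Proof of Theorem \ref{main}]
Step 3 applies exactly when $G$ has at least $k$ components, and it is then correct. Otherwise, let $\Omega$ be the set of edges of $G$ cut by the least $(k+1)$-cut of $G^+$. It has weight $\lambda$ and does not depend on the random bits. Each $T_j$ has $k-1$ edges at $v_0$. By Lemma \ref{pack}, with probability at least $1-n^{-\gamma}$ this cut respects some $T_j$, and then Theorem \ref{tree} returns it.

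For the running time, insert or delete the $M$ copies of an edge one at a time. The forest $F_j$ is the minimum basis, among the copies available to it, of a truncated graphic matroid. When one copy becomes available, $F_j$ ignores it, gains it, or exchanges it for one other copy. So at most one copy becomes available to $F_{j+1}$. A deletion is the reverse process. Thus an update causes $O(M)$ changes in each forest.

The forest $F_j$ consists of the lightest edges of a minimum spanning forest, which we maintain in polylogarithmic amortized time \cite{HLT}. Its components and their least vertices are maintained by top trees \cite{AHLT}. Adding or removing one forest edge exchanges it, in $T_j$, with one edge at $v_0$, and this involves at most four vertices. We insert an edge into $G^+$ before its copies, and delete it after them. So each of the $M$ structures receives $O(Mu)$ legal updates. By Theorem \ref{tree}, the total time is $O((n+u)\log^\beta n)$ with $\beta=2^{O(k)}$.
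\end{proof}

\section{Conclusion}

Exact weighted minimum cuts, and minimum $k$-cuts for fixed $k$, can be maintained in polylogarithmic amortized time in every class of graphs with an excluded minor. The exponent $\beta$ is very large even for $k=2$, and we have not tried to reduce it. Randomness is used only to choose the trees in section 6. It remains open whether they can be chosen deterministically, and whether the bound can be made to hold for each single update.

\end{document}
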